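\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{cite}
\allowdisplaybreaks[1]

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\vc}[1]{\boldsymbol{#1}}
\providecommand{\del}[1]{\widehat{#1}}
\newcommand{\dist}[1]{\langle#1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Nearly Fastest Reversible Consensus Protocols under Fixed Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to choose consensus weights on an undirected network whose links have fixed, unequal delays of at most $B$. We consider nonnegative reversible protocols with a prescribed stationary distribution, symmetric protocols being the main case. Speed is measured by the time constant, the number of iterations needed to halve the disagreement. Without delays, the fastest such protocol solves a semidefinite program. With delays the dynamics are not reversible, and the speed depends on arithmetic relations among the delays. We show that semidefinite programming nevertheless finds, in polynomial time, a protocol within a factor $O(\log^2 B)$ of the fastest, regardless of the size of the network. The exponent $2$ is optimal for delays written in binary, even on trees, unless the shortest vector problem for lattices can be approximated within a polynomial factor in polynomial time. The analysis rests on a two-sided estimate. For reversible protocols with self-weights at least $1/2$ and bounded \emph{mean} delay, a Poincar\'e constant and the largest delay in use determine the time constant up to a constant factor.
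\end{abstract}

\section{Introduction}

This article is about choosing the weights of a consensus protocol when some links of the network are slower than others. Tsianos and Rabbat~\cite{TR} model a fixed delay by a chain of virtual relay nodes, and show that Push-Sum~\cite{PushSum} still computes the exact average in that model. They close by asking which protocol is fastest for a given network with given delays, and whether the optimization methods known for symmetric protocols can be extended to find it. We address this question for reversible protocols with a prescribed stationary distribution, the class for which the delay-free problem is a semidefinite program~\cite{BDX}. We prove that the methods extend at the cost of a factor $O(\log^2B)$, and that a smaller exponent would give a breakthrough for lattice problems. The question in~\cite{TR} also admits arbitrary column stochastic protocols, which we do not treat.

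The problem arises whenever fast local connections are combined with slow long-distance ones. A small weight on a slow link creates a bottleneck. A large weight fills the link with old values, which then echo between its endpoints. Whether the echoes on different links cancel or reinforce each other depends on how close the delays are to having a common period. Our solution is to impose one linear constraint: in the network as a whole, no more Push-Sum mass may be in transit than is held by the nodes. This constraint rules out slow oscillations, and it never costs much.

\subsection{Contributions}

\textit{Convergence rate---A two-sided estimate:} To a reversible protocol we associate a number $T$, essentially the larger of a delay-weighted Poincar\'e constant and the largest delay in use. The time constant is at least of order $T$. If the self-weights are at least $1/2$, it is at most of order $(1+\bar b)^2T$, where $\bar b$ is the mean delay of a step. The square cannot be improved (Theorem~\ref{thm:rate} and Section~\ref{sec:examples}).

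\textit{Protocol design---An $O(\log^2B)$ approximation:} We compute a reversible protocol whose time constant is within $O(\log^2B)$ of that of the best reversible protocol with the same stationary distribution (Theorem~\ref{thm:design}). The two directions of an edge may have different delays, and the dimension of the programs does not depend on the delays. When the two directions have equal delays, the guarantee also applies to the inverse spectral gap, up to an additive term given by the largest delay that the competing protocol uses (Corollary~\ref{cor:eig}).

\textit{Hardness---The exponent is optimal:} A polynomial-time $(\log B)^{2-\epsilon}$ approximation would yield a polynomial-factor approximation of the length of the shortest vector of a lattice. This holds for symmetric protocols on trees whose delays, written in binary, are all within a factor two of each other (Theorem~\ref{thm:hard}).

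\subsection{Paper Organization}

Section~\ref{sec:previous} discusses earlier work and Section~\ref{sec:consensus} recalls reversible protocols. Section~\ref{sec:fixed} describes the delay model and estimates the convergence rate. Section~\ref{sec:design} gives the design algorithm and Section~\ref{sec:hard} the hardness result. Examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:future}.

\subsection{Notation}

Vectors are bold, $\vc1$ is the vector of ones, and a hat marks a quantity in the presence of delays. A sum over $\{i,j\}$ counts each edge once, and a sum over $(i,j)$ counts both of its directed links. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The distance from $x$ to the nearest integer is $\dist{x}$. For symmetric edge weights $c_{ij}\ge0$ and node weights $m_i>0$, let
\begin{align*}
[\Delta_c\vc f]_i&=\sum_jc_{ij}(f_i-f_j),& \En_c(\vc f)&=\sum_{\{i,j\}}c_{ij}\abs{f_i-f_j}^2,\\
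\norm{\vc f}_m^2&=\sum_im_i\abs{f_i}^2,& \Var_m(\vc f)&=\min_a\norm{\vc f-a\vc1}_m^2 .
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:half}
\Var_m(\vc f)\ge\tfrac12\norm{\vc f}_m^2\quad\text{if the support of $\vc f$ carries at most half of $\textstyle\sum_im_i$.}
\end{equation}

\section{Previous Work}\label{sec:previous}

Weight optimization without delays was developed in~\cite{BDX,XB,BGPS}. More recently the optimum has been related to vertex expansion, for undirected graphs in~\cite{OZ} and for directed graphs in~\cite{LTW}. These methods cannot simply be applied to the graph with relay nodes, because the designer does not control the relays.

Geometric convergence under bounded delays is proved in~\cite{NO}, and exact averaging under delays in~\cite{TR,HC}. For a single delay common to all links, stability is characterized in~\cite{OSM} and weights are designed against noise in~\cite{GSMM}. Conditions on a common step size under uniform and nonuniform delays appear in~\cite{NBR}. The $O(B^2)$ estimate of~\cite{TR} is obtained from the Poincar\'e constant of a lazy, symmetrized version of the delayed chain. That version does not see the echoes, and Section~\ref{sec:examples} shows that the estimate does not hold for the time constant of the delayed chain itself.

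Closest to our work is that of Even, Hendrikx and Massouli\'e~\cite{EHM}, who study a randomized gossip rule with heterogeneous delays. They bound its rate by the spectral gap of a weighted Laplacian and the largest delay. Their condition is local: at every node, the sum of weight times delay must be bounded. Our condition is needed only on average over the nodes. In our model the local condition can cost a factor of order $B$, while the averaged one costs $O(\log^2B)$. We know of no earlier algorithm with a polylogarithmic approximation ratio under heterogeneous delays, and of no earlier hardness result for this problem.

Several tools are borrowed. The time constant is the non-asymptotic relaxation time used in~\cite{EL}. Lemma~\ref{lem:res}(c) is a discrete form of an argument in~\cite{HS,Wei}. The last step of Lemma~\ref{lem:unload} is the Lyapunov function method of~\cite{BBCG}, and Lemma~\ref{lem:tree}(a) is a diameter bound in the manner of~\cite{AM}. The relation between lattices and simultaneous Diophantine approximation is classical~\cite{Lagarias}, and the reduction to cyclic lattices in the appendix follows the idea of Paz and Schnorr~\cite{PS}.

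\section{Distributed Averaging}\label{sec:consensus}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes. A \emph{protocol} is an irreducible row stochastic matrix $P$ with $p_{ij}=0$ unless $i=j$ or $\{i,j\}\in E$. It is \emph{lazy} if all $p_{ii}\ge1/2$. Let $\vc\mu$ be a positive multiple of its stationary distribution $\vc\pi$. All protocols in this paper are \emph{reversible}, which means that the conductances
\[
c_{ij}=\mu_ip_{ij},\qquad i\ne j,
\]
are symmetric. Conversely, symmetric conductances with connected support and $\sum_jc_{ij}\le\mu_i$ define such a protocol. The case $\vc\mu=\vc1$ gives the symmetric protocols.

A protocol can be run as the iteration $\vc x(t+1)=P\vc x(t)$, or as Push-Sum. In Push-Sum, node $i$ holds a sum, initially $x_i(0)$, and a weight, initially $1$. At each step it sends the fraction $p_{ij}$ of both to node $j$ and adds up what it receives. Its estimate of the average is the ratio of the two.

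\section{Fixed Communication Delays}\label{sec:fixed}

\subsection{Fixed Delay Model}

Messages from $i$ to $j$ are delayed by an integer $b_{ij}\in[0,B]$. Write $r_{ij}=b_{ij}+b_{ji}$, and let $B_P$ be the largest delay on a link with $c_{ij}>0$. As in~\cite{TR}, each such link receives $b_{ij}$ delay nodes. A state $\vc u$ has an entry $u_i$ for each compute node $i\in V$, and entries $u_{ij}^s$, $1\le s\le b_{ij}$, for the delay nodes. With the convention $u_{ij}^0=u_i$, one iteration is
\begin{equation}\label{eq:model}
[\del P\vc u]_i=p_{ii}u_i+\sum_{j\ne i}p_{ij}u_{ji}^{b_{ji}},\qquad [\del P\vc u]_{ij}^s=u_{ij}^{s-1}.
\end{equation}
The matrix $\del P$ has a stationary measure $\del{\vc\mu}$, equal to $\mu_i$ at node $i$ and to $c_{ij}$ at each delay node of $(i,j)$. Norms without a subscript, and orthogonality, refer to the complex space $L^2(\del{\vc\mu})$. In that space $\del P$ has norm one, fixes $\vc1$, and maps $\vc1^\perp$ into itself.

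\begin{dfn}
The \emph{time constant} $\tau(P)$ is the least $t\ge1$ such that $\norm{\del P^t\vc u}\le\frac12\norm{\vc u}$ for all $\vc u\perp\vc1$. It is infinite if there is no such $t$.
\end{dfn}

The spectral gap $\gamma(P)=1-\abs{\lambda_2(\del P)}$ satisfies $1/\gamma(P)\le2\tau(P)$. Without delays $\del P$ is self-adjoint, so a protocol with the largest gap also has the smallest time constant.

The time constant also governs Push-Sum, whose delay nodes start empty. Divided entrywise by $\del{\vc\mu}$, its sums and weights both evolve by \eqref{eq:model}. Take $\vc\mu=\vc\pi$ and initial values in $[0,1]$. Both rescaled vectors start with norm at most $1/\pi_{\min}$, and the rescaled weights tend to a constant that is at least $1/(1+B)$. All estimates are therefore within $\epsilon<1$ of the exact average after $O\big(\tau(P)\ln\frac{B+2}{\epsilon\pi_{\min}}\big)$ iterations.

\subsection{Effect of Delays on the Time Constant}

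We share the mass in transit on each edge equally between its endpoints, and set
\begin{equation}\label{eq:mass}
m_i=\mu_i+\frac12\sum_jc_{ij}r_{ij},\qquad M=\sum_im_i,\qquad \bar b=\sum_{(i,j)}\pi_ip_{ij}b_{ij}.
\end{equation}
Thus $M=\norm{\vc1}^2=(1+\bar b)\sum_i\mu_i$. The \emph{mean delay} $\bar b\le B$ is the ratio of the mass in transit to the mass at the compute nodes. Define
\begin{equation}\label{eq:T}
K(P)=\max_{\vc f\text{ nonconstant}}\frac{\Var_m(\vc f)}{\En_c(\vc f)},\qquad T(P)=\max\{K(P),\,1+B_P\}.
\end{equation}
The Poincar\'e constant $K(P)$ is the solution of an $n\times n$ symmetric eigenvalue problem.

\begin{thm}\label{thm:rate}
For every reversible protocol and all fixed delays, $\tau(P)\gtrsim T(P)$. If the protocol is also lazy, then
\[
\tau(P)\lesssim(1+\bar b)^2\,T(P).
\]
\end{thm}

The proof uses two lemmas. The first reduces the problem to approximate eigenvectors with eigenvalue on the unit circle.

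\begin{lemma}\label{lem:res}
Let $\tau=\tau(P)$, and let $z$ denote a complex number of modulus one.
\begin{enumerate}
\item[(a)] If $\tau<\infty$ and $\vc u\perp\vc1$, then $\norm{\vc u}\le2\tau\norm{(z-\del P)\vc u}$.
\item[(b)] If $\norm{(z-\del P)\vc u}\le\delta\norm{\vc u}$ for some $\vc u\ne\vc0$ and $0<\delta\le\abs{z-1}/2$, then $\tau\ge1/(4\delta)$.
\item[(c)] If $\norm{\vc u}\le R\norm{(z-\del P)\vc u}$ for all $z$ and all $\vc u\perp\vc1$, then $\tau\le8R+2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Telescoping gives $\frac12\norm{\vc u}\le\norm{(z^\tau-\del P^\tau)\vc u}\le\tau\norm{(z-\del P)\vc u}$, which is (a).

In (b), the component of $\vc u$ along $\vc1$ has norm at most $\delta\norm{\vc u}/\abs{z-1}\le\norm{\vc u}/2$. Apply (a) to the other component.

For (c), let $\chi(s)=\max\{0,\min(s,2t-s)\}$ and $\vc v(z)=\sum_{s\ge0}\chi(s)z^{-s}\del P^s\vc u$. Then
\[
(z-\del P)\vc v(z)=\sum_{s\ge0}\big(\chi(s+1)-\chi(s)\big)z^{-s}\del P^{s+1}\vc u .
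\]
The hypothesis and Parseval's identity give
\[
\tfrac23t^3\norm{\del P^{2t}\vc u}^2\le\sum_s\chi(s)^2\norm{\del P^s\vc u}^2\le2tR^2\norm{\vc u}^2 .
\]
Take $t=\lceil4R\rceil$.
\end{IEEEproof}

The second lemma says that a slowly decaying mode has nearly constant modulus and must oscillate in time. When $\En_c$, $\Var_m$ or $\norm{\cdot}_m$ is applied to a state, only the compute nodes are used.

\begin{lemma}\label{lem:mode}
There are absolute constants $\eta_0,c_0>0$ with the following property. Let $P$ be lazy, $T=T(P)$, and $z=e^{\ii\theta}$ with $0\le\theta\le\pi$. Suppose that $\vc u\perp\vc1$, that $\norm{\vc u}^2=M$, and that $\vc g=(z-\del P)\vc u$ has norm at most $\eta\sqrt M/T$, where $\eta\le\eta_0$. Then $\theta\ge c_0/T$, and
\begin{align}
\sum_{(j,i)}c_{ij}\abs{u_{ji}^{b_{ji}}-u_i}^2&\le4\eta M/T,\label{eq:diss}\\
D:=\sum_{(j,i)}c_{ij}\abs{z^{-b_{ji}}u_j-u_i}^2&\le9\eta M/T,\label{eq:D}\\
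\sum_im_i(\abs{u_i}-1)^2&\le49\eta M.\label{eq:mod}
\end{align}
\end{lemma}

\begin{IEEEproof}
We take $\eta_0\le1/49$. Along a link, $zu_{ij}^s=u_{ij}^{s-1}+g_{ij}^s$. Hence
\begin{equation}\label{eq:chain}
\abs{u_{ij}^s-z^{-s}u_i}\le a_{ij}:=\sum_{s'=1}^{b_{ij}}\abs{g_{ij}^{s'}} .
\end{equation}
Since $b_{ij}\le T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:a}
\sum_{(i,j)}c_{ij}a_{ij}^2\le\eta^2M/T,\qquad\sum_{(i,j)}c_{ij}b_{ij}a_{ij}^2\le\eta^2M.
\end{equation}
By stationarity, $\norm{\vc u}^2-\norm{\del P\vc u}^2$ is the sum over $i$ of $\mu_i$ times the variance of the values that node $i$ averages. That variance is at least $p_{ii}\sum_{j\ne i}p_{ij}\abs{u_{ji}^{b_{ji}}-u_i}^2$. On the other hand, $\norm{\vc u}^2-\norm{\del P\vc u}^2\le2\norm{\vc u}\norm{\vc g}$. Laziness now gives \eqref{eq:diss}, and \eqref{eq:D} follows from \eqref{eq:chain} and \eqref{eq:a}.

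Write $\abs{\vc u}$ for the entrywise modulus and $a$ for its $m$-weighted mean on $V$. We have $\En_c(\abs{\vc u})\le D/2$, so $\Var_m(\abs{\vc u})\le\frac92\eta M$. Using \eqref{eq:chain}, \eqref{eq:a} and $\mu_i+\sum_jc_{ij}b_{ij}\le2m_i$, we obtain
\[
\big\lVert\abs{\vc u}-a\vc1\big\rVert\le3\sqrt{\eta M}+\eta\sqrt M .
\]
As $\norm{\vc u}=\norm{\vc1}$, it follows that $\abs{a-1}\le4\sqrt\eta$. This proves \eqref{eq:mod}, and in particular $\norm{\vc u}_m\le2\sqrt M$.

Finally, $\abs{u_j-u_i}\le\abs{z^{-b_{ji}}u_j-u_i}+\theta b_{ji}\abs{u_j}$. Therefore
\[
\Var_m(\vc u)\le T\En_c(\vc u)\le TD+2\theta^2T^2\norm{\vc u}_m^2\lesssim(\eta+\theta^2T^2)M .
\]
Let $a'$ be the $m$-weighted mean of $\vc u$ on $V$. At a delay node, $\abs{u_{ij}^s-a'}\le\abs{u_i-a'}+\theta T\abs{u_i}+a_{ij}$. Since $\vc u\perp\vc1$,
\[
\sqrt M\le\norm{\vc u-a'\vc1}\lesssim(\sqrt\eta+\theta T)\sqrt M .
\]
For small enough $\eta_0$ this forces $\theta T\ge c_0$.
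\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
\textit{Upper bound.} Put $\rho=1/(1+\bar b)$. Take $z=e^{\ii\theta}$ and $\vc u\perp\vc1$ with $\norm{\vc u}^2=M$. Let $\vc g=(z-\del P)\vc u$, and define $\eta$ by $\norm{\vc g}=\eta\sqrt M/T$. By Lemma~\ref{lem:res}(c) it suffices to prove $\eta\gtrsim\rho^2$. We may assume $\eta\le\min(\eta_0,\rho/196)$ and, after complex conjugation, $0\le\theta\le\pi$. By \eqref{eq:mod},
\[
X:=\sum_i\mu_i\abs{u_i}^2\ge\big(\sqrt{\rho M}-7\sqrt{\eta M}\big)^2\ge\rho M/4 .
\]
The equation at compute node $i$ is
\begin{equation}\label{eq:node}
(z-1)\mu_iu_i=\sum_jc_{ij}(u_{ji}^{b_{ji}}-u_i)+\mu_ig_i .
\end{equation}
Multiply by $\bar u_i$, sum over $i$, and use \eqref{eq:chain} and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:balance}
\abs{(z-1)X-Z}\le\sqrt2\,\norm{\vc g}\norm{\vc u}_m\le3\eta M/T,\qquad Z:=\sum_{(j,i)}c_{ij}(z^{-b_{ji}}u_j-u_i)\bar u_i .
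\end{equation}
The symmetry of the conductances gives $\operatorname{Re}Z=-D/2$. We bound $\operatorname{Im}Z$ from above by separating two kinds of edges.

$\bullet$ \textit{Edges with $\theta r_{ij}\le\pi$.} Let $\alpha,\alpha'\in(-\pi,\pi]$ be the arguments of $z^{-b_{ji}}u_j\bar u_i$ and $z^{-b_{ij}}u_i\bar u_j$. (If $u_iu_j=0$, the edge contributes nothing.) The edge contributes $c_{ij}\abs{u_iu_j}(\sin\alpha+\sin\alpha')$, and $\alpha+\alpha'\equiv-\theta r_{ij}$ modulo $2\pi$. If $\abs\alpha+\abs{\alpha'}<\pi$, then $\alpha+\alpha'=-\theta r_{ij}$, so
\[
\sin\alpha+\sin\alpha'=2\sin\tfrac{\alpha+\alpha'}2\cos\tfrac{\alpha-\alpha'}2\le0 .
\]
Otherwise $\cos\alpha+\cos\alpha'\le0$. In both cases $\sin\alpha+\sin\alpha'\le2-\cos\alpha-\cos\alpha'$. Since $\abs{z^{-b_{ji}}u_j-u_i}^2\ge2\abs{u_iu_j}(1-\cos\alpha)$, these edges together contribute at most $D/2$.

$\bullet$ \textit{Edges with $\theta r_{ij}>\pi$.} Over the links of these edges, $\sum c_{ij}\abs{u_i}^2\le(2\theta/\pi)\norm{\vc u}_m^2\le3\theta M$. By the Cauchy--Schwarz inequality they contribute at most $\sqrt{3\theta MD}$.

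Now take the imaginary part minus the real part in \eqref{eq:balance}. Since $\sin\theta+1-\cos\theta\ge2\theta/\pi$ on $[0,\pi]$,
\[
\frac{\theta\rho M}{2\pi}\le D+\sqrt{3\theta MD}+6\eta M/T .
\]
By \eqref{eq:D}, $\rho\lesssim\eta/(\theta T)+\sqrt{\eta/(\theta T)}$. Since $\theta T\ge c_0$, we conclude that $\rho\lesssim\sqrt\eta$.

\textit{Lower bound.} Assume that $\tau=\tau(P)$ is finite. If $B_P\ge2$, put $+1$ and $-1$ on the first two delay nodes of a slowest link in use, and zero elsewhere. This vector keeps its norm for $B_P-2$ steps. Thus in all cases $B_P\le\tau+1\le2\tau$.

Let $m'_i=\mu_i+\sum_jc_{ij}b_{ji}$. Let $\lambda$ be the least positive eigenvalue of $\Delta_c\vc f=\lambda\diag(\vc m')\vc f$, with real eigenvector $\vc f$ and $\norm{\vc f}_{m'}=1$. For any real $\vc h$, the inequality $h_j^2\le2h_i^2+2(h_i-h_j)^2$ gives $\norm{\vc h}_m^2\le\frac32\norm{\vc h}_{m'}^2+2B_P\En_c(\vc h)$. Hence $K(P)\le3/(2\lambda)+2B_P$, and it remains to show that $1/\lambda\lesssim\tau$.

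This is clear if $\lambda B_P>1/16$. Otherwise define two states by
\[
u_i=v_i=f_i,\qquad u_{ji}^s=f_j+s\lambda f_i,\qquad v_{ji}^s=f_i .
\]
Then $\vc v\perp\vc1$, $\norm{\vc v}=1$ and $(I-\del P)\vc u=\lambda\vc v$. Also $\norm{\vc u-\vc v}\le\sqrt{2\lambda B_P}+\lambda B_P\le1/2$. The projection of $\vc u$ on $\vc1^\perp$ therefore has norm at least $1/2$, and Lemma~\ref{lem:res}(a) gives $1/\lambda\le4\tau$.
\end{IEEEproof}

\section{Designing the Protocol}\label{sec:design}

\subsection{A Semidefinite Program}

Fix a positive probability vector $\vc\pi$ and take $\vc\mu=\vc\pi$. Let $\tau^*$ be the smallest time constant of a reversible protocol, lazy or not, with this stationary distribution. For a target time $t$, consider the following program in $\xi$ and the conductances $c_{ij}\ge0$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\xi\\
\text{subject to}\quad&c_{ij}=0\quad\text{if }1+\max(b_{ij},b_{ji})>t,\\
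&\textstyle\sum_jc_{ij}\le\pi_i/2\ \text{ for all }i,\qquad\sum_{\{i,j\}}c_{ij}r_{ij}\le1,\\
&t\Delta_c-\diag(\vc m-\vc\pi)-\xi\diag(\vc\pi)\succeq0\quad\text{on }\{\vc f:\vc\pi^T\vc f=0\}.
\end{aligned}
\end{equation}
By \eqref{eq:mass}, $\vc m$ is affine in the conductances. So \eqref{eq:sdp} is a semidefinite program with one matrix inequality of order $n-1$.

The algorithm solves \eqref{eq:sdp} to additive accuracy $1/2$ for $t=1,2,4,\dots$. It stops at the first value $t^\circ$ for which it finds a feasible point with $\xi\ge1/2$, and returns the corresponding protocol $P^\circ$.

\subsection{Reducing the Mass in Transit}

The constraint $\sum c_{ij}r_{ij}\le1$ says that $\bar b\le1$, whereas the best protocol may have a much larger mean delay. Dividing all its conductances by $\bar b$ may lose a factor $\bar b$. The next lemma shows that a nonuniform reduction loses far less.

\begin{lemma}\label{lem:unload}
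Let $m_i\ge\pi_i$ and $M=\sum_im_i$. Suppose that $\Var_m(\vc f)\le K\En_c(\vc f)$ for all $\vc f$, and let $0<\beta\le1$. Then there are node factors $0<\omega_i\le1$ and symmetric edge factors $0<w_{ij}\le\max(\omega_i,\omega_j)$ such that
\[
\sum_im_i\omega_i\le2M^{2\beta},\qquad\Var_{\pi+m\omega}(\vc f)\le\frac{18K}{\beta^2}\,\En_{cw}(\vc f)\quad\text{for all }\vc f .
\]
Here $m\omega$ and $cw$ are entrywise products.
\end{lemma}

\begin{IEEEproof}
Put $\sigma=\beta/(4K)$ and $h_0=M^{\beta-1}\le1$. Let $\vc q$ minimize
\[
\tfrac12\En_c(\vc q)-\tfrac\sigma2\norm{\vc q}_m^2-\sigma\vc\pi^T\vc q
\]
over the simplex $\{\vc q\ge\vc0:\sum_im_iq_i=M^\beta\}$, and let $\Omega$ be its support. The optimality conditions give a real number $\kappa$ with
\begin{equation}\label{eq:kkt}
[\Delta_c\vc q]_i\ge\sigma(m_iq_i+\pi_i)-\kappa m_i\quad\text{for all $i$, with equality on }\Omega .
\end{equation}

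\textit{Step 1: $\kappa\le4\sigma h_0$.} Suppose not. The sum of $[\Delta_c\vc q]_i$ over $\Omega$ is nonnegative, so $\kappa\sum_\Omega m_i\le\sigma(M^\beta+1)\le2\sigma h_0M$. Hence $\sum_\Omega m_i<M/2$.

Let $X=\sum_im_iq_i^{1+\beta}$ and $Y=\sum_i\pi_iq_i^\beta$. We use the Stroock--Varopoulos inequality
\[
(x-y)(x^\beta-y^\beta)\ge\beta\big(x^{(1+\beta)/2}-y^{(1+\beta)/2}\big)^2,\qquad x,y\ge0,
\]
which follows from the Cauchy--Schwarz inequality for $\int_y^xs^{(\beta-1)/2}ds$. Multiply \eqref{eq:kkt} by $q_i^\beta$ and sum over $\Omega$. With \eqref{eq:half}, we obtain
\[
2\sigma X=\frac{\beta X}{2K}\le\beta\,\En_c\big(\vc q^{(1+\beta)/2}\big)\le\sigma(X+Y).
\]
Thus $X\le Y$. Jensen's inequality and $\pi_i\le m_i$ give $Y\le X^{\beta/(1+\beta)}$, so $X\le1$. H\"older's inequality then yields $M^\beta=\sum_\Omega m_iq_i\le(M/2)^{\beta/(1+\beta)}$. This is impossible because $M\ge1$.

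\textit{Step 2: the factors.} Set $\vc h=\vc q+h_0\vc1$. By Step 1,
\begin{equation}\label{eq:super}
[\Delta_c\vc h]_i\ge\sigma(m_ih_i+\pi_i)-5\sigma h_0m_i,\qquad\sum_im_ih_i=2M^\beta .
\end{equation}
Let $\Phi(x)=x^\beta$ for $0<x\le1$ and $\Phi(x)=1+\beta(x-1)$ for $x\ge1$. Then $\beta/\Phi'(x)=\min(x,1)^{1-\beta}$. Define
\[
\varphi_i=\Phi(h_i),\qquad\omega_i=\min(h_i,1)^{1-\beta},\qquad w_{ij}=\beta\,\frac{h_i-h_j}{\varphi_i-\varphi_j},
\]
with $w_{ij}=\omega_i$ if $h_i=h_j$. The mean value theorem gives $h_0^{1-\beta}\le w_{ij}\le\max(\omega_i,\omega_j)$. Also $\omega_i\le h_ih_0^{-\beta}\le h_iM^\beta$, which proves the bound on $\sum_im_i\omega_i$.

\textit{Step 3: the Poincar\'e inequality.} By construction, $\Delta_{cw}\vc\varphi=\beta\Delta_c\vc h$. We have $h_0/\varphi_i\le h_0^{1-\beta}$ and
\[
(m_ih_i+\pi_i)/\varphi_i\ge\tfrac12(m_i\omega_i+\pi_i).
\]
Indeed, if $h_i\le1$ then $h_i/\varphi_i=\omega_i$ and $\varphi_i\le1$. If $h_i\ge1$ then $\varphi_i\le h_i$, and we use $m_i\ge\pi_i$.

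For real $\vc f$, multiply the inequality $(f_i-f_j)^2\ge(\varphi_i-\varphi_j)(f_i^2/\varphi_i-f_j^2/\varphi_j)$ by $c_{ij}w_{ij}$ and sum over the edges. By \eqref{eq:super},
\[
\En_{cw}(\vc f)\ge\sum_i\frac{[\Delta_{cw}\vc\varphi]_i}{\varphi_i}f_i^2\ge\frac{\beta\sigma}2\norm{\vc f}_{\pi+m\omega}^2-5\beta\sigma h_0^{1-\beta}\norm{\vc f}_m^2 .
\]
We may center $\vc f$ so that $\sum_im_if_i=0$. Then $h_0^{1-\beta}\norm{\vc f}_m^2\le Kh_0^{1-\beta}\En_c(\vc f)\le K\En_{cw}(\vc f)$. Since $5\beta\sigma K\le5/4$, we conclude that $\frac94\En_{cw}(\vc f)\ge\frac{\beta^2}{8K}\norm{\vc f}_{\pi+m\omega}^2$.
\end{IEEEproof}

\subsection{The Approximation Guarantee}

\begin{thm}\label{thm:design}
Let $G$ be a connected undirected graph with fixed delays of at most $B$, and let $\vc\pi$ be a positive rational probability vector. The algorithm runs in time polynomial in the binary length of these data. It returns a lazy reversible protocol $P^\circ$ with stationary distribution $\vc\pi$ such that
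\[
\tau^*\le\tau(P^\circ)\lesssim t^\circ\lesssim\ln^2(B+3)\,\tau^* .
\]
The bound $\tau(P^\circ)\lesssim t^\circ$ remains valid if any of the delays are replaced by smaller fixed delays.
\end{thm}

\begin{IEEEproof}
A feasible point with $\xi\ge1/2$ satisfies $\Var_m(\vc f)\le2t\En_c(\vc f)$ for all $\vc f$. It therefore defines an irreducible lazy protocol with $T\le2t$ and $\bar b\le1$. Neither $T$ nor $\bar b$ increases when delays decrease. Theorem~\ref{thm:rate} now gives both statements that $\tau(P^\circ)\lesssim t^\circ$.

Next let $P$ be any reversible protocol with stationary distribution $\vc\pi$. We prove that
\begin{equation}\label{eq:key}
t^\circ\lesssim\ln^2(B+3)\,T(P).
\end{equation}
By the lower bound in Theorem~\ref{thm:rate}, this gives the remaining inequality.

Let $c_{ij}$ and $m_i$ be the conductances and masses of $P$, so that $M\le1+B$. Apply Lemma~\ref{lem:unload} with $K=K(P)$ and $\beta=1/\ln(B+3)$. Then $\sum_im_i\omega_i\le2e^2<15$. Set $\tilde c_{ij}=c_{ij}w_{ij}/30$, and let $\tilde m_i$ be the corresponding masses. We have $\sum_j\tilde c_{ij}\le\pi_i/30$ and
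\[
\sum_{\{i,j\}}\tilde c_{ij}r_{ij}\le\frac1{30}\sum_{\{i,j\}}c_{ij}r_{ij}(\omega_i+\omega_j)\le\frac1{15}\sum_im_i\omega_i\le1 .
\]
So the linear constraints of \eqref{eq:sdp} hold whenever $t\ge1+B_P$.

For the matrix inequality, take a real $\vc f$ with $\vc\pi^T\vc f=0$, and any real $a$. On each edge, let $i$ be an endpoint with the larger factor $\omega_i$, and use
\[
(f_i-a)^2+(f_j-a)^2\le3(f_i-a)^2+2(f_i-f_j)^2 .
\]
Since $\tilde c_{ij}\le c_{ij}\omega_i/30$, this gives
\[
\norm{\vc f-a\vc1}_{\tilde m}^2\le\norm{\vc f-a\vc1}_{\pi+m\omega}^2+2B_P\En_{\tilde c}(\vc f).
\]
Moreover $a^2\le\norm{\vc f-a\vc1}_\pi^2$ and $\sum_i\tilde m_i\le2$, so $\norm{\vc f}_{\tilde m}^2\le6\norm{\vc f-a\vc1}_{\tilde m}^2$. Minimizing over $a$ and using Lemma~\ref{lem:unload}, we obtain
\[
\norm{\vc f}_{\tilde m}^2\lesssim\big(K(P)\ln^2(B+3)+B_P\big)\En_{\tilde c}(\vc f).
\]
The value of \eqref{eq:sdp} is thus at least $1$ for every $t$ above a constant multiple of $\ln^2(B+3)T(P)$. The algorithm stops no later than the first such power of two, which proves \eqref{eq:key}.

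For the running time, apply \eqref{eq:key} to the protocol with $c_{ij}=\pi_{\min}/(2n)$ on every edge. Its $T$ is polynomial in $n$, $B$ and $1/\pi_{\min}$, so the number of rounds is polynomial in the input length. Each round maximizes a concave function, the least eigenvalue of an affine symmetric pencil, over an explicit bounded rational polytope. The ellipsoid method does this to the required accuracy in polynomial time~\cite{GLS}.
\end{IEEEproof}

The question in~\cite{TR} is phrased in terms of the second eigenvalue. The same protocol has the following guarantee for that objective.

\begin{cor}\label{cor:eig}
Suppose in addition that $b_{ij}=b_{ji}$ on every edge. Then for every reversible protocol $P$ with stationary distribution $\vc\pi$,
\[
\frac1{\gamma(P^\circ)}\lesssim\ln^2(B+3)\Big(\frac1{\gamma(P)}+B_P\Big).
\]
In particular, if the supremum $\gamma^*$ of the gaps of these protocols satisfies $\gamma^*B\le1$, then $\gamma(P^\circ)\gtrsim\gamma^*/\ln^2(B+3)$.
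\end{cor}

\begin{IEEEproof}
Let $K=K(P)$. By \eqref{eq:key} it suffices to show that $\gamma(P)\le3/K$ when $K>6(1+B_P)$. For $0\le x\le3/K$, put $\zeta=1-x$ and consider the real quadratic form
\[
F_x(\vc f)=\sum_{\{i,j\}}c_{ij}\zeta^{-b_{ij}}(f_i-f_j)^2-\sum_i\Big(x\mu_i+\sum_jc_{ij}(\zeta^{-b_{ij}}-1)\Big)f_i^2 .
\]
If $\vc f$ is a null vector of its matrix, then $u_i=f_i$, $u_{ij}^s=\zeta^{-s}f_i$ is an eigenvector of $\del P$ with eigenvalue $\zeta$.

On the links in use, $1+xb_{ij}\le\zeta^{-b_{ij}}\le2$. Hence $F_x(\vc f)\le2\En_c(\vc f)-x\norm{\vc f}_m^2$. At $x=3/K$ the form is therefore negative definite on the span of $\vc1$ and a real maximizer in \eqref{eq:T}. At $x=0$ it equals $\En_c$, whose second smallest eigenvalue is positive. By continuity the second smallest eigenvalue vanishes at some $x\in(0,3/K)$, and then $\gamma(P)\le x$.
\end{IEEEproof}

\section{Hardness of Better Approximations}\label{sec:hard}

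A protocol can gain by keeping much mass in transit, but only if the delays have no approximate common period. We construct trees on which deciding whether such a period exists is a lattice problem. In this section all protocols are symmetric and $\vc\mu=\vc1$.

Let $Q\ge1$ be an integer, and let $\alpha_1,\dots,\alpha_H\in[0,1)$ be multiples of $1/Q$. Let $k\ge H$ be a multiple of $4$ that exceeds a large absolute constant. Let $\mathcal P$ be the set of the first $4k$ primes, and put $\ell=2^{k+2}Q\prod_{p\in\mathcal P}p$. Form the list $\mathcal A$, with repetitions, consisting of
\[
\alpha_1,\dots,\alpha_H\qquad\text{and}\qquad\frac a{pQ}\quad(p\in\mathcal P,\ 1\le a\le p).
\]
The tree contains a path $0,1,\dots,k$ with delay $\ell$ on each edge. For every $\alpha\in\mathcal A$ it also has a leaf, joined to node $0$ by an edge with delay $(1+\alpha)\ell$. All delays are integers in $[\ell,2\ell]$ and are equal in the two directions. We have $n=O(k^3)$ and $\ln\ell=O(k\ln k+\ln Q)$.

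\begin{lemma}\label{lem:tree}
The following statements hold on this tree.
\begin{enumerate}
\item[(a)] Every protocol has $\tau(P)\gtrsim\ell k^2/\ln^2(1+M)$. Also $\tau^*\lesssim\ell k^2$.
\item[(b)] Suppose that $\max_j\dist{y\alpha_j}\ge1/4$ for every integer $y$ not divisible by $Q$. Then $\tau^*\lesssim H\ell$.
\item[(c)] Suppose that $\delta\le1/5$ and that $\max_j\dist{y\alpha_j}\le\delta$ for some integer $1\le y\le\delta Q$. Then every protocol with $M\ge nQ^2$ has $\tau(P)\gtrsim\ell/\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $a=(4/k)\ln(1+\sqrt M)$. For $i_0\in\{k/4,3k/4\}$, set $f_i=\max\{0,e^{a(k/4-\abs{i-i_0})}-1\}$ on the path and $f=0$ on the leaves. The two choices have disjoint supports, so \eqref{eq:half} applies to one of them. We have $\norm{\vc f}_m^2\ge f_{i_0}^2=M$. On each edge, $\abs{f_i-f_j}\le a\max(f_i+1,f_j+1)$. Since $m_i\ge\ell\sum_jc_{ij}$,
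\[
\En_c(\vc f)\le\frac{a^2}\ell\norm{\vc f+\vc1}_m^2\le\frac{4a^2}\ell\norm{\vc f}_m^2 .
\]
Thus $K(P)\ge\ell/(8a^2)$, and Theorem~\ref{thm:rate} gives the lower bound.

For the upper bound, give every edge the weight $1/\ell$. This protocol is lazy, with $\bar b\le4$ and $m_i\le3$ for $i\ne0$. Centering at $f_0$ shows that $K\lesssim\ell k^2$, and Theorem~\ref{thm:rate} applies.

(b) Put $w_\alpha=1/(2H)$ for the first $H$ members of $\mathcal A$, and $w_\alpha=1/(8kp)$ for $\alpha=a/(pQ)$. These numbers sum to one, and $2^kw_\alpha\ge1$. Give the edge of leaf $\alpha$ the weight $2^kw_\alpha/\ell$, and the path edge $\{i-1,i\}$ the weight $2^{k-i}/\ell$. The protocol is lazy. Every node other than $0$ has mass at most $3\ell$ times the weight of its edge towards $0$. Also $2^k\le m_0\le M\le9\cdot2^k$. The Cauchy--Schwarz inequality gives $(f_i-f_0)^2\le4\sum_{j=1}^i2^{(i-j)/2}(f_j-f_{j-1})^2$, and hence
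\[
\sum_{i=1}^k2^{-i}(f_i-f_0)^2\le16\sum_{j=1}^k2^{-j}(f_j-f_{j-1})^2 .
\]
It follows that $\ell\le T(P)\le48\ell$.

By Lemma~\ref{lem:res}(c), it suffices to show that $\eta\gtrsim1/H$ whenever $\vc u$, $z$ and $\eta$ are as in Lemma~\ref{lem:mode}. We may assume that $\eta$ is below a small absolute constant. Then \eqref{eq:mod} gives $\abs{u_0}\ge1/2$. Put $x=\theta\ell/\pi$. Lemma~\ref{lem:mode} gives $x\gtrsim1$. Equation \eqref{eq:node} at node $0$, together with \eqref{eq:diss}, gives
\[
\tfrac12\abs{z-1}\le\Big(\frac{4\eta M}T\sum_jc_{0j}\Big)^{1/2}+\norm{\vc g}\lesssim\frac{2^k}\ell ,
\]
so $x\lesssim2^k$. For each neighbour $j$ of node $0$,
\[
\abs{z^{r_{0j}}-1}\abs{u_0}\le\abs{z^{-b_{0j}}u_0-u_j}+\abs{z^{-b_{j0}}u_j-u_0}.
\]
Since $\abs{e^{2\pi\ii s}-1}\ge4\dist{s}$, inequality \eqref{eq:D} implies
\[
\dist{x}^2+\sum_{\alpha\in\mathcal A}w_\alpha\dist{x(1+\alpha)}^2\lesssim\eta .
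\]
Let $y$ be the integer nearest to $x$. As $\eta$ is small and $k$ is large, $1\le y\le2^{2k}$. Also $\dist{y\alpha}\le\dist{x(1+\alpha)}+2\dist{x}$, so
\begin{equation}\label{eq:dioph}
\sum_{\alpha\in\mathcal A}w_\alpha\dist{y\alpha}^2\lesssim\eta .
\end{equation}
If $Q$ does not divide $y$, the left side is at least $1/(32H)$ by hypothesis. If $y=Qv$, at least $2k$ primes in $\mathcal P$ do not divide $v$. For each of them $va$ runs through all residues modulo $p$, so the average of $\dist{va/p}^2$ over $a$ is at least $1/16$. The left side of \eqref{eq:dioph} is then at least $1/64$. In both cases $\eta\gtrsim1/H$.

(c) Every $\alpha\in\mathcal A$ has $\dist{y\alpha}\le\delta$, because $ya/(pQ)\le\delta$. Let $\theta=\pi y/\ell$ and $z=e^{\ii\theta}$. For each edge $e$, with delay $b_e$, there is then an integer $\nu_e$ such that $\theta_e=\pi\nu_e/b_e$ satisfies $\abs{\theta-\theta_e}\le\pi\delta/\ell$. Since the graph is a tree, we can choose signs $u_i=\pm1$ with $u_j=(-1)^{\nu_e}u_i$ on every edge $e=\{i,j\}$. Set $u_{ij}^s=e^{-\ii\theta_es}u_i$.

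Every value arriving at node $i$ equals $u_i$. So $(z-\del P)\vc u$ has modulus at most $\theta\le\pi\delta Q/\ell$ at compute nodes, and at most $\pi\delta/\ell$ at delay nodes. Therefore
\[
\norm{(z-\del P)\vc u}^2\le(\pi\delta/\ell)^2(nQ^2+M)\le(5\delta/\ell)^2\norm{\vc u}^2 .
\]
Since $\abs{z-1}\ge2/\ell$, Lemma~\ref{lem:res}(b) gives $\tau(P)\ge\ell/(20\delta)$.
\end{IEEEproof}

The appendix derives the following theorem from this lemma.

\begin{thm}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Consider symmetric protocols on trees whose delays are written in binary, are equal in both directions, and lie in $[B/2,B]$. Suppose that a polynomial-time algorithm either estimates $\tau^*$ within a factor $\ln^{2-\epsilon}(B+3)$, or finds a protocol whose time constant is within that factor of $\tau^*$. Then the length of a shortest nonzero vector of a full-rank integer lattice can be approximated in polynomial time within a factor polynomial in the input length.
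\end{thm}

No such lattice algorithm is known, and its nonexistence is a standard assumption of lattice-based cryptography; see, e.g.,~\cite{Regev}. This assumption is stronger than $\mathrm P\ne\mathrm{NP}$.

\section{Examples}\label{sec:examples}

The first example shows that the square in Theorem~\ref{thm:rate} is necessary. Take two nodes, with weight $p\le1/2$ and delay $b$ in both directions, where $pb\ge5$. Then $\bar b=pb$ and $T=b+1$. For $z=e^{\ii\theta}$ put $w=(z-1+p)/p$, so that $1\le\abs w^2\le1+\theta^2/p^2$. By continuity, some $\theta\in[\pi/b,2\pi/b]$ has $\arg w+\theta b=2\pi$. Set $u^s=z^{-s}\abs w^{s/b}$, $0\le s\le b$, on both links. Then $(z-\del P)\vc u$ vanishes at the compute nodes. At a delay node its modulus is at most $\abs{u^s}\ln\abs w/b\le2\pi^2\abs{u^s}/(p^2b^3)$. Lemma~\ref{lem:res}(b) gives $\tau\gtrsim p^2b^3\gtrsim\bar b^2T$. With $p=1/2$, a delay $B$ thus raises the time constant from $1$ to order $B^3$.

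The second example compares local and averaged conditions on the weights. Join two delay-free cliques of $n/2$ nodes by one edge with delay $B=n$. A symmetric protocol with $\sum_jp_{ij}b_{ij}=O(1)$ at every node gives this edge weight $O(1/n)$. The indicator of one clique then shows that $\tau\gtrsim n^2$. In contrast, take weight $1/4$ on the slow edge and $1/(2n)$ inside the cliques. This protocol is lazy with $\bar b=1/2$, and centering at an endpoint of the slow edge gives $K\lesssim n$. Hence $\tau\lesssim n$, and the local condition loses a factor of order $B$.

The third example shows, with no complexity assumption, that the analysis of our algorithm is nearly tight. Take the tree of Section~\ref{sec:hard} with $Q=H=1$. The hypothesis of Lemma~\ref{lem:tree}(b) is vacuous, so $\tau^*\lesssim\ell$. Every protocol with $\bar b\le1$ has $M\le2n$. By Lemma~\ref{lem:tree}(a), it is slower than the optimum by a factor of order at least $k^2/\ln^2k=(\ln B)^{2-o(1)}$.

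\section{Concluding Remarks and Future Work}\label{sec:future}

For reversible protocols with a prescribed stationary distribution, fixed delays can be included in weight optimization by bounding the total mass in transit. The resulting semidefinite programs lose a factor $O(\log^2B)$ in the time constant. Under a standard lattice assumption, no polynomial-time algorithm achieves a smaller exponent.

Several questions remain. The hardness proof uses exponentially large delays, so a constant-factor algorithm with running time polynomial in $n$ and $B$ is not excluded. We do not know whether the term $B_P$ in Corollary~\ref{cor:eig} can be removed at a polylogarithmic cost, or whether the corollary holds when the two directions of an edge have different delays. It would also be useful to have comparable design guarantees for non-reversible protocols and for delays that vary with time.

\section*{Appendix: Proof of Theorem~\ref{thm:hard}}

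Let $\Lambda=A\mathbb Z^d$ be the given lattice. Using the Hermite normal form, which is computable in polynomial time~\cite{GLS}, we may take the integer matrix $A$ to be upper triangular. Let $S$ have ones on the first subdiagonal and zeros elsewhere. Choose a multiple $W$ of $\det A$, of polynomial bit length, with $W\ge3\norm A_2$. Put
\[
C=WA^{-1}+S,\qquad\Lambda'=C^{-1}\mathbb Z^d=(WI+AS)^{-1}\Lambda,\qquad Q=\abs{\det C}.
\]
The singular values of $WI+AS$ lie in $[2W/3,4W/3]$. It therefore suffices to approximate $\varrho$, the least maximum norm of a nonzero vector of $\Lambda'$, within a polynomial factor.

The matrix $C$ is integral. For $j<d$, its $j$-th column is $\vc e_{j+1}$ plus an integer combination of $\vc e_1,\dots,\vc e_j$. Hence $\mathbb Z^d=C\mathbb Z^d+\mathbb Z\vc e_1$, and
\[
\Lambda'=\mathbb Z^d+\mathbb Z\vc v,\qquad\vc v=C^{-1}\vc e_1 .
\]
By Cramer's rule, $Q\vc v$ is integral and $v_d=\pm1/Q$. In particular $1/Q\le\varrho\le1$.

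Let $N$ be the larger of $d(\lceil\log_2Q\rceil+1)$ and a large constant depending on $\epsilon$. Put $k=4\lceil N^{4/\epsilon}\rceil$ and $\delta=k^{-5}$. For each $J\in\{0,\dots,\lceil\log_2Q\rceil\}$, build the tree of Section~\ref{sec:hard} from the fractional parts of the numbers $2^jv_i$, where $1\le i\le d$ and $0\le j\le J$. Then $H\le N$, and the construction takes polynomial time. Since $N^3\le k^{3\epsilon/4}$, the approximation factor $R$ on this tree satisfies
\begin{equation}\label{eq:R}
R\lesssim(k\ln k)^{2-\epsilon}=o(k^2/N^3)\qquad\text{as }N\to\infty .
\end{equation}
Call a protocol \emph{light} if $M<nQ^2$ and \emph{heavy} otherwise. By Lemma~\ref{lem:tree}(a), every light protocol has $\tau\gtrsim\ell k^2/N^2$. We compare two cases.

$\bullet$ \textit{Case $\varrho\ge2^{-J}$.} If $Q$ does not divide $y$, then $y\vc v\notin\mathbb Z^d$, so $\dist{yv_i}\ge2^{-J}$ for some $i$. Doubling a number doubles its distance to the integers as long as that distance is below $1/4$. Hence $\dist{2^jyv_i}\ge1/4$ for some $j\le J$, and Lemma~\ref{lem:tree}(b) gives $\tau^*\lesssim N\ell$. By \eqref{eq:R}, every protocol within a factor $R$ of the optimum is heavy.

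$\bullet$ \textit{Case $\varrho\le\delta2^{-J}$.} Up to sign, a shortest vector is congruent to $y\vc v$ modulo $\mathbb Z^d$ for some integer $1\le y\le Q/2$. Its last coordinate shows that $y\le\delta Q$. Moreover $\dist{2^jyv_i}\le\delta$ for all $i$ and all $j\le J$. By Lemma~\ref{lem:tree}(c), every heavy protocol has $\tau\gtrsim\ell k^5$. With Lemma~\ref{lem:tree}(a), this gives $\ell k^2/N^2\lesssim\tau^*\lesssim\ell k^2$. Every protocol within a factor $R$ of the optimum is therefore light.

By \eqref{eq:R}, an estimate of $\tau^*$ within a factor $R$ distinguishes the two cases. So does a protocol within a factor $R$ of the optimum, because we can compute its mass $M$. Let $J^*$ be the least $J$ for which this test reports the first case. It exists because $\varrho\ge1/Q$. Then $\delta2^{-J^*}<\varrho<2^{1-J^*}$. This determines $\varrho$ within the factor $2k^5$, which is polynomial in the input length. \hfill$\blacksquare$

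\begin{thebibliography}{99}

\bibitem{TR} K.~I. Tsianos and M.~G. Rabbat, ``The impact of communication delays on distributed consensus algorithms,'' arXiv:1207.5839, 2012.

\bibitem{PushSum} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{FOCS}, 2003, pp. 482--491.

\bibitem{BDX} S.~Boyd, P.~Diaconis, and L.~Xiao, ``Fastest mixing Markov chain on a graph,'' \emph{SIAM Review}, vol.~46, no.~4, pp. 667--689, 2004.

\bibitem{XB} L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems \& Control Letters}, vol.~53, no.~1, pp. 65--78, 2004.

\bibitem{BGPS} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Transactions on Information Theory}, vol.~52, pp. 2508--2530, 2006.

\bibitem{OZ} S.~Olesker-Taylor and L.~Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' in \emph{ITCS}, 2022.

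\bibitem{LTW} L.~C. Lau, K.~C. Tung, and R.~Wang, ``Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues,'' arXiv:2211.09776, 2022.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, ``Convergence rate for consensus with delays,'' \emph{Journal of Global Optimization}, vol.~47, no.~3, pp. 437--456, 2010.

\bibitem{HC} C.~N. Hadjicostis and T.~Charalambous, ``Average consensus in the presence of delays in directed graph topologies,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~3, 2014.

\bibitem{OSM} R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~9, pp. 1520--1533, 2004.

\bibitem{GSMM} Y.~Ghaedsharaf, M.~Siami, C.~Somarakis, and N.~Motee, ``Performance improvement in noisy linear consensus networks with time-delay,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, 2019.

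\bibitem{NBR} S.~Naderi, M.~Blondin, and S.~Roy, ``Consensus in multi-agent systems with uniform and nonuniform communication delays,'' arXiv:2603.16523, 2026.

\bibitem{EHM} M.~Even, H.~Hendrikx, and L.~Massouli\'e, ``Asynchronous speedup in decentralized optimization,'' arXiv:2106.03585.

\bibitem{EL} A.~Eberle and F.~L\"orler, ``Non-reversible lifts of reversible diffusion processes and relaxation times,'' \emph{Probability Theory and Related Fields}, 2024.

\bibitem{HS} B.~Helffer and J.~Sj\"ostrand, ``From resolvent bounds to semigroup bounds,'' arXiv:1001.4171, 2010.

\bibitem{Wei} D.~Wei, ``Diffusion and mixing in fluid flow via the resolvent estimate,'' \emph{Science China Mathematics}, vol.~64, pp. 507--518, 2021.

\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin, ``A simple proof of the Poincar\'e inequality for a large class of probability measures,'' \emph{Electronic Communications in Probability}, vol.~13, pp. 60--66, 2008.

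\bibitem{AM} N.~Alon and V.~D. Milman, ``$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~38, pp. 73--88, 1985.

\bibitem{Lagarias} J.~C. Lagarias, ``The computational complexity of simultaneous Diophantine approximation problems,'' \emph{SIAM Journal on Computing}, vol.~14, no.~1, pp. 196--209, 1985.

\bibitem{PS} A.~Paz and C.~P. Schnorr, ``Approximating integer lattices by lattices with cyclic factor groups,'' in \emph{ICALP}, 1987, pp. 386--393.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Regev} O.~Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{Journal of the ACM}, vol.~56, no.~6, 2009.

\end{thebibliography}

\end{document}
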